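\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[Exactly Unbiased Nonlinear Regression]{Exactly Unbiased Estimation in Emax and Multi-Exponential Regression: Convexity, Efficiency and One Additional Dose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Emax model the maximum likelihood estimate may fail to exist, and Firth's modified score, which removes only the leading term of the bias, need not have an admissible root. We show that, for Gaussian errors of known variance and any design with at least three doses, the parameters have estimators that are finite for all data, exactly unbiased at every sample size, and asymptotically efficient. This follows from a general result, which also covers multi-site binding curves and sums of exponentials. If the design has more points than the model has parameters, then, under local regularity conditions, whatever could be estimated without bias with the nonlinear parameters known can be estimated without bias with them unknown. In particular, every continuous function of the nonlinear parameters has an unbiased estimator. The threshold is sharp: with two or more terms and a saturated design, no nonconstant function of an individual rate has one. We also prove that the ED50 of the sigmoid Emax model has no unbiased estimator under any design, and that in the Emax model exact unbiasedness requires a known variance and heavy tails.
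\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Emax curve, the Michaelis--Menten curve and sums of exponentials are standard nonlinear models in pharmacology and biochemistry. In small experiments, the maximum likelihood estimator (MLE) of their parameters has two known defects: it is biased \citep{Box}, and for some data it does not exist.

\citet{AFMT} analyze the second defect for the Emax model with three doses. They show that the MLE exists exactly when the sample means are increasing and concave. Otherwise the means are concave but not increasing (their Case~1) or convex (their Case~2), and the best fit is a step, a constant or a line, which are limits of Emax curves. To obtain a finite estimate with reduced bias, they turn to the modified score of \citet{Firth}, which always gives finite estimates in logistic regression \citep{KF}. In their simulations it almost always succeeds in Case~2 and almost always fails in Case~1, for which they advise adding a dose. \citet{ZPZ} compare similar first-order corrections for binary responses.

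We ask how far this program can be taken. Is there an estimator that is finite for all data, has no bias at all, and is asymptotically as good as the MLE?

Several earlier results bear on this question. Unbiased estimation of a function of a normal mean amounts to solving the heat equation backwards \citep{Kol,Ste}. When the mean ranges over an open set, only analytic functions can be estimated. For smooth functions, the bias can be reduced to high order \citep{KZ,ZL}. Exact formulas are known for the reciprocal of a positive mean and for other Laplace transforms \citep{VN,BM}. The closest work is that of \citet{AA}, who use the reciprocal to obtain unbiased and asymptotically efficient instrumental variables estimators under a sign restriction. Their target is a ratio of linear functions of the mean. The ED50 of the Emax model is such a ratio, so their formula applies to it. An individual rate in a sum of exponentials is not: as a function of the means it has complex branch points, and we show that under a saturated design they make unbiased estimation impossible.

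Our main result is that one more design point removes every obstruction of this kind. The reason is geometric. With more design points than parameters, the expectation surface lies on the boundary of its own convex hull, where the expectation of a statistic need not be analytic. We use the supporting hyperplanes to localize in the nonlinear parameters, and we obtain a characterization of the unbiasedly estimable functions (Theorem~\ref{th:main}). Every smooth function in this class has an exactly unbiased estimator that agrees with the bias-corrected MLE to all orders in mean absolute error (Theorem~\ref{th:eff}). We know of no earlier result of this type for nonlinear regression. The limit curves of \citet{AFMT} then explain the costs: the line forces a known error variance and an estimator with infinite variance, and the step forces a logarithmic scale if the estimate must be both unbiased and positive.

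Section~\ref{sec:model} describes the models. Section~\ref{sec:exist} proves the characterization. Section~\ref{sec:eff} treats efficiency and gives closed forms for three doses. Section~\ref{sec:neg} contains the impossibility results, and Section~\ref{sec:concl} collects the consequences for the experimenter. Three lemmas on the Gaussian distribution are proved in the Appendix.

\section{Model and Notation}\label{sec:model}

A response at dose $x$ is $\eta(x,\theta)$ plus an independent $N(0,\sigma^2)$ error. The variance $\sigma^2$ is known; Proposition~\ref{prop:price} shows that this is necessary. In the Emax model
\begin{equation}\label{eq:emax}
\eta(x,\theta)=\theta_0+\theta_1\frac{x}{x+\theta_2},\qquad x\ge0,\quad \theta_0\in\R,\quad\theta_1,\theta_2>0 .
\end{equation}
If the lowest admissible dose is positive, $x$ may be measured from that dose, as in \citet{AFMT}.

A design assigns $n\omega_i>0$ of the $n$ observations to the dose $x_i$, where $x_1<\dots<x_M$. The sample means $\bar y_i$ are sufficient. With $Y_i=\sqrt{\omega_i}\,\bar y_i$ we have
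\[
Y\sim N(\mu(\theta),s^2I_M),\qquad \mu_i(\theta)=\sqrt{\omega_i}\,\eta(x_i,\theta),\qquad s^2=\sigma^2/n .
\]
Asymptotic statements refer to $s\to0$ with the design fixed. We write $E_c$ for expectation under $N(c,s^2I_M)$, and $E_\theta$ for $E_{\mu(\theta)}$. The vector $Z$ is standard normal in $\R^M$. The dot product is extended bilinearly to $\C^M$, and
$\phi_s(\zeta)=(2\pi s^2)^{-M/2}\exp\{-\zeta\cdot\zeta/(2s^2)\}$.

An estimator $T:\R^M\to\R$ is \emph{unbiased} for $g$ if $E_\theta|T|<\infty$ and $E_\theta T=g(\theta)$ for every $\theta$ in the whole, non-compact, parameter space.

\subsection{Sums of Chebyshev Terms}
We embed \eqref{eq:emax} in the class
\begin{equation}\label{eq:sum}
\eta(x,\theta)=\alpha+\sum_{j=1}^k\beta_jf(x,\tau_j),\qquad \beta_j>0,\quad \tau_1<\dots<\tau_k .
\end{equation}
Here $x$ ranges over an interval, the $\tau_j$ range over an open interval $J$, and $f(x,\cdot)$ is real analytic. Put $r=1$ if the intercept $\alpha\in\R$ is present and $r=0$ if it is omitted. The number of parameters is $p=2k+r$. We assume the following extended Chebyshev property \citep{KS}.

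\begin{itemize}
\item[(C)] For any $m>r$ distinct doses and any $c\in\R^m\setminus\{0\}$, with $\sum_ic_i=0$ if $r=1$, the function $u\mapsto\sum_ic_if(x_i,u)$ has at most $m-r-1$ zeros in $J$, counted with multiplicity.
\end{itemize}

Condition (C) holds in the following models, for every $k$.
\begin{enumerate}
\item \emph{Emax and multi-site Emax}: $f=x/(x+u)$, $x\ge0$, $J=(0,\infty)$, $r=1$. If $\sum_i c_i=0$, the sum equals $-u\sum_ic_i/(x_i+u)$, and the last sum has a nonzero numerator of degree at most $m-2$.
\item \emph{Michaelis--Menten and multi-site binding}: the same $f$, with $x>0$ and $r=0$. The numerator has degree at most $m-1$.
\item \emph{Sums of exponentials}: $f=e^{-ux}$ or $e^{ux}$, $J=(0,\infty)$, $r\in\{0,1\}$. A nontrivial sum of $m$ exponentials has at most $m-1$ real zeros, and if $\sum_i c_i=0$ one of them is $u=0$.
\item \emph{Gaussian peaks}: $f=e^{-(x-u)^2/2}$, $J=\R$, $r=0$. This reduces to exponentials.
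\end{enumerate}

\subsection{Conditionally Linear Models and Their Targets}
The positive results use only the structure
\begin{equation}\label{eq:cl}
\mu(\theta)=X(\tau)\gamma,\qquad \theta=(\gamma,\tau)\in\Theta=\Gamma\times\cT,
\end{equation}
where $\Gamma\subset\R^q$ is open and convex, $\cT\subset\R^d$ is open, and the $M\times q$ matrix $X(\tau)$ is a $C^\infty$ function of $\tau$. In \eqref{eq:sum}, $\gamma=(\alpha,\beta)$ and $d=k$. We allow $d=0$, in which case $\cT$ is a single point.

Let $\cG$ be the class of functions $g:\Theta\to\R$ that have a continuous extension to $(\Gamma+i\R^q)\times\cT$, holomorphic in the first argument, such that
\[
\|g\|_{K,\epsilon}=\sup_{(\gamma,\tau)\in K,\ v\in\R^q}|g(\gamma+iv,\tau)|\,e^{-\epsilon|v|^2}<\infty
\]
for every compact $K\subset\Theta$ and every $\epsilon>0$. This class is an algebra, and it contains every continuous function of $\tau$. In model \eqref{eq:sum} it also contains $\alpha$, the logarithms and real powers of the $\beta_j$, and the mean response $\eta(x,\theta)$ at any dose.

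\section{Existence of Unbiased Estimators}\label{sec:exist}

\subsection{The Geometry Created by One Additional Dose}
We call model \eqref{eq:cl} \emph{exposed} if there are vectors $\ell_t\in\R^M$ and real $q\times M$ matrices $B_t$, continuous in $t\in\cT$, such that for all $t,\tau\in\cT$ and $\gamma\in\Gamma$:
\begin{itemize}
\item[(E1)] $B_tX(t)=I_q$ and $B_tX(\tau)\gamma\in\Gamma$;
\item[(E2)] $\ell_t\cdot X(\tau)\gamma\ge0$, with equality if and only if $\tau=t$;
\item[(E3)] the Hessian $H(\gamma,t)$ of $\tau\mapsto\ell_t\cdot X(\tau)\gamma$ at $\tau=t$ is positive definite.
\end{itemize}
Thus $\ell_t$ defines a supporting hyperplane that touches the expectation surface exactly where $\tau=t$, and there $B_t$ recovers the linear parameters. For $d=0$ only (E1) is required.

\begin{proposition}\label{prop:exposed}
If $M\ge p+1$, then model \eqref{eq:sum} is exposed and $\mu:\Theta\to\R^M$ is a smooth embedding.
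\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:exposed}]
We use the classical nonnegative polynomials with prescribed double zeros \citep{KS}. Let $V_m$ be the space of the sums in (C) built on the first $m$ doses. It has dimension $m-r$. By (C), any $m-r$ Hermite interpolation conditions determine a unique element of $V_m$, which depends continuously on the distinct nodes. Each $Q\in V_m$ gives a linear form on $\R^M$, with coefficients $c_i/\sqrt{\omega_i}$, whose value at $\mu(\theta)$ is $\sum_j\beta_jQ(\tau_j)$.

The space $V_{p+1}$ has dimension $2k+1$. Define $Q_t\in V_{p+1}$ by $Q_t(t_j)=Q_t'(t_j)=0$ for all $j$ and $Q_t''(t_1)=1$. It has the largest possible number of zeros, so these zeros are exactly double and there are no others. Hence $Q_t>0$ outside $\{t_1,\dots,t_k\}$, and $Q_t''(t_j)>0$ for all $j$. The associated form $\ell_t$ satisfies (E2). It satisfies (E3) because $H(\gamma,t)=\operatorname{diag}(\beta_jQ_t''(t_j))$.

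The space $V_{p-1}$ has dimension $2k-1$. Let $Q_{t,l}\in V_{p-1}$ equal $1$ at $t_l$ and have double zeros at the other $t_j$. As before, it is positive away from these $k-1$ zeros. Therefore $\sum_j\beta_jQ_{t,l}(\tau_j)$ is always positive, and it equals $\beta_l$ when $\tau=t$. The associated forms are the rows of $B_t$ for $\beta_1,\dots,\beta_k$. If $r=1$, the remaining row is obtained by substituting these forms in $\alpha=\eta(x_1,\theta)-\sum_l\beta_lf(x_1,t_l)$. This proves (E1).

Finally, keep only the first $p$ doses and put $\mathbf f(u)=(\sqrt{\omega_i}f(x_i,u))_{i\le p}$. The dual form of (C) is as follows.
\begin{itemize}
\item[(C$'$)] For distinct $u_j\in J$ and multiplicities $m_j$ with sum $2k$, the vectors $\mathbf f^{(l)}(u_j)$, $0\le l<m_j$, together with $(\sqrt{\omega_i})_{i\le p}$ if $r=1$, form a basis of $\R^p$.
\end{itemize}
Hence $\theta\mapsto(\mu_1,\dots,\mu_p)$ is injective with nonsingular Jacobian. It is a diffeomorphism onto an open set, and so $\mu$ is an embedding.
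\end{proof}

\subsection{Localization by Supporting Hyperplanes}
In this subsection the model is exposed and $s>0$ is fixed. The matrix $H(z,t)$ is linear in $z$, and for $z\in\Gamma+i\R^q$ its real part is positive definite. Define
\[
\kappa(z,t)=\Big(\int_{\R^d}e^{-u\cdot H(z,t)u/2}\,du\Big)^{-1},
\]
with $\kappa=1$ if $d=0$. By analytic continuation, the square of the integral times $\det H$ equals $(2\pi)^d$. So $\kappa$ is well defined, grows at most polynomially in $\operatorname{Im}z$, and belongs to $\cG$. For $g\in\cG$ and compact $K\subset\Theta$, put
\[
N_K(g)=\sup_{(\gamma,t)\in K}E\big|(\kappa g)(\gamma+isB_tZ,t)\big| .
\]
For $\epsilon$ small enough, $N_K(g)$ is at most a constant times $\|g\|_{K,\epsilon}$.

Suppose now that $d\ge1$ and that $g\in\cG$ vanishes when $\tau$ is outside a compact set $S\subset\cT$. By (E1), the open convex set $D_t=\{c:B_tc\in\Gamma\}$ contains $\mu(\Theta)$. Lemma~\ref{lem:inv} gives an estimator $T_t$ whose expectation on $D_t$ is
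\[
G_t(\zeta)=(\kappa g)(B_t\zeta,t).
\]
The tilting $T\mapsto T^{[w]}$ of Lemma~\ref{lem:tilt} multiplies both $E_cT$ and $E_c|T|$ by $e^{-w\cdot c}$. For $\lambda\ge1$ define
\begin{align}
U_\lambda(y)&=\lambda^{d/2}\int_S T_t^{[\lambda\ell_t]}(y)\,dt,\label{eq:U}\\
A_\lambda g(z,\tau)&=\lambda^{d/2}\int_S G_t\big(X(\tau)z\big)\,e^{-\lambda\ell_t\cdot X(\tau)z}\,dt.\label{eq:A}
\end{align}

\begin{lemma}\label{lem:loc}
The estimator $U_\lambda$ is continuous and unbiased for $A_\lambda g$, the function $A_\lambda g$ belongs to $\cG$, and $E_\theta|U_\lambda|$ is locally bounded. As $\lambda\to\infty$:
\begin{enumerate}
\item[(a)] $\|A_\lambda g-g\|_{K,\epsilon}\to0$ for every compact $K$ and every $\epsilon>0$;
\item[(b)] for compact sets $K\subset\operatorname{int}K'$ in $\Theta$,
\[
\limsup_{\lambda\to\infty}\ \sup_{\theta\in K}E_\theta|U_\lambda|\le C(1+s)^MN_{K'}(g),
\]
where $C$ depends on $K$ and $K'$ but not on $g$, $S$ or $s$;
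\item[(c)] $U_\lambda\to0$ uniformly on compact subsets of $\R^M$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Using \eqref{eq:inv} with a fixed $c\in\mu(\Theta)$ shows that $T_t(y)$ is continuous in $(t,y)$. So $U_\lambda$ is continuous.

Fix a compact $K\subset\Theta$. By (E1), the points $(B_t\mu(\theta),t)$, with $\theta\in K$ and $t\in S$, form a compact subset of $\Theta$. Hence \eqref{eq:L1} bounds $E_\theta|T_t|$ on $K\times S$. Lemma~\ref{lem:tilt} and Fubini's theorem give $E_\theta U_\lambda=A_\lambda g(\theta)$ and
\begin{equation}\label{eq:abs}
E_\theta|U_\lambda|\le\lambda^{d/2}\int_Se^{-\lambda\ell_t\cdot\mu(\theta)}\,E_\theta|T_t|\,dt .
\end{equation}

By (E2), the function $\tau\mapsto\ell_t\cdot X(\tau)z$ and its gradient vanish at $\tau=t$ for $z\in\Gamma$. By linearity they vanish for all $z\in\C^q$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
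\ell_t\cdot X(\tau)z=\tfrac12(\tau-t)\cdot H(z,t)(\tau-t)+o(|\tau-t|^2),
\end{equation}
locally uniformly in $(z,t)$. Together with (E2), (E3) and compactness, this yields $a>0$ such that $\ell_t\cdot\mu(\theta)\ge a|t-\tau|^2$ for $\theta=(\gamma,\tau)\in K$ and $t\in S$.

(a) For $z=\gamma+iv$ and $(\gamma,\tau)\in K$, the integrand in \eqref{eq:A} is therefore bounded by a constant times $e^{\epsilon|v|^2/2}e^{-a\lambda|t-\tau|^2}$. It follows that $A_\lambda g\in\cG$ and that $\|A_\lambda g\|_{K,\epsilon/2}$ is bounded in $\lambda$. So it suffices to prove uniform convergence for $v$ in a bounded set.

Take any convergent sequence $(z_\lambda,\tau_\lambda)\to(z,\tau)$ in this compact range, and substitute $t=\tau_\lambda+u/\sqrt\lambda$. By (E1), \eqref{eq:taylor} and the continuity of $\kappa g$, the new integrand converges pointwise to $(\kappa g)(z,\tau)e^{-u\cdot H(z,\tau)u/2}$. It is dominated by a constant times $e^{-a|u|^2}$. By the definition of $\kappa$, we get $A_\lambda g(z_\lambda,\tau_\lambda)\to g(z,\tau)$, as required.

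(b) Recall that $B_\tau\mu(\theta)=\gamma$. By uniform continuity and \eqref{eq:taylor}, there are $\rho,\delta,a'\in(0,1)$, depending only on $K$ and $K'$, with the following property. Whenever $\theta\in K$, $|t-\tau|\le\rho$ and $|c-\mu(\theta)|_\infty\le\delta$, we have
\[
(B_tc,t)\in K'\qquad\text{and}\qquad\ell_t\cdot\mu(\theta)\ge a'|t-\tau|^2 .
\]
For such $t$, \eqref{eq:L1} gives $E_\theta|T_t|\le(1+s/\delta)^MN_{K'}(g)$. These $t$ contribute at most $(\pi/a')^{d/2}(1+s/\delta)^MN_{K'}(g)$ to \eqref{eq:abs}. The other $t\in S$ contribute $O(\lambda^{d/2}e^{-a\rho^2\lambda})$, uniformly on $K$.

(c) Let $c$ be the midpoint of two points of $\mu(\Theta)$ with different values of $\tau$. Then $c\in D_t$ and $\ell_t\cdot c>0$ for every $t$. By \eqref{eq:point} and \eqref{eq:tilt},
\[
|T_t^{[\lambda\ell_t]}(y)|\le e^{-\lambda\ell_t\cdot c}\,e^{|y-c|^2/(2s^2)}\,E|G_t(c+isZ)| .
\]
The right side tends to zero exponentially fast, uniformly for $t\in S$ and bounded $y$.
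\end{proof}

The approximation in (a) can be made arbitrarily accurate, while its cost in (b) stays bounded. So we can approximate the error in turn and sum the resulting series. Successive correction of this kind is familiar from peak interpolation in function algebras \citep{Bis}.

\begin{proposition}\label{prop:exact}
Let the model be exposed, and let $K\subset\operatorname{int}K'$ be compact subsets of $\Theta$. There is a constant $C$ with the following property. For every $s>0$, $g\in\cG$ and $\epsilon>0$, there is a continuous unbiased estimator $T$ of $g$ such that $E_\theta|T|$ is locally bounded and
\[
\sup_{\theta\in K}E_\theta|T|\le C(1+s)^MN_{K'}(g)+\epsilon .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
If $d=0$, apply Lemma~\ref{lem:inv} to $\zeta\mapsto g(B\zeta)$.

Let $d\ge1$. Choose compact sets $K_0=K$, $K_1=K'$, $K_2,\dots$ with $K_j\subset\operatorname{int}K_{j+1}$ and union $\Theta$. Let $C_j$ be the factor $C(1+s)^M$ in Lemma~\ref{lem:loc}(b) for the pair $(K_j,K_{j+1})$. Let $\chi_j:\cT\to[0,1]$ be continuous, with compact support, and equal to $1$ on the projection of $K_{j+2}$.

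Put $R_0=g$. Given $R_j\in\cG$, apply Lemma~\ref{lem:loc} to $\chi_jR_j$. Call $U^{(j)}$ the estimator \eqref{eq:U}, and set
\[
R_{j+1}=R_j-A_\lambda(\chi_jR_j)\in\cG .
\]
By parts (b), (a) and (c) respectively, we can take $\lambda=\lambda_j$ so large that
\begin{gather*}
\sup_{K_j}E_\theta|U^{(j)}|\le C_jN_{K_{j+1}}(R_j)+\epsilon2^{-j-2},\\
C_{j+1}N_{K_{j+2}}(R_{j+1})\le\epsilon2^{-j-2},\qquad \sup_{K_{j+2}}|R_{j+1}|\le2^{-j},\\
|U^{(j)}(y)|\le2^{-j}\quad\text{for }|y|\le j .
\end{gather*}
By the last line, $T=\sum_{j\ge0}U^{(j)}$ converges locally uniformly and is continuous. By the first two lines,
\[
\sum_{j\ge0}\ \sup_{K_j}E_\theta|U^{(j)}|\le C_0N_{K'}(g)+\epsilon .
\]
This gives the bound on $K$. Any compact subset of $\Theta$ lies in all but finitely many $K_j$, and each $E_\theta|U^{(j)}|$ is locally bounded. So $E_\theta|T|$ is locally bounded, and the series may be integrated term by term for every $\theta$. Hence $E_\theta T=\lim_j\{g(\theta)-R_j(\theta)\}=g(\theta)$.
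\end{proof}

\subsection{Characterization of the Estimable Functions}
In statement (ii) below, the estimator is allowed to depend on the true nonlinear parameters.

\begin{theorem}\label{th:main}
Let the model be exposed, as is \eqref{eq:sum} when $M\ge p+1$. For a continuous function $g:\Theta\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $s>0$ there is a continuous unbiased estimator $T$ of $g$, with $E_\theta|T|$ locally bounded on $\Theta$.
\item[(ii)] For every $s>0$ there is a family of estimators $(T^\tau)_{\tau\in\cT}$ such that $E_{(\gamma,\tau)}T^\tau=g(\gamma,\tau)$, with $E_{(\gamma,\tau)}|T^\tau|$ locally bounded on $\Theta$.
\item[(iii)] $g\in\cG$.
\end{enumerate}
In particular, every continuous function of the nonlinear parameters has an unbiased estimator at every sample size.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clearly (i) implies (ii). By Proposition~\ref{prop:exact}, (iii) implies (i).

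Assume (ii). By Lemma~\ref{lem:an}, the function $z\mapsto\int T^\tau(y)\phi_s(y-X(\tau)z)\,dy$ is a holomorphic extension of $g(\cdot,\tau)$ to $\Gamma+i\R^q$. Such an extension is unique, so it does not depend on $s$. The same lemma gives
\[
|g(\gamma+iv,\tau)|\le e^{|X(\tau)v|^2/(2s^2)}\,E_{(\gamma,\tau)}|T^\tau| .
\]
Taking $s$ large shows that $\|g\|_{K,\epsilon}<\infty$. If $\tau^{(l)}\to\tau$, the holomorphic functions $g(\cdot,\tau^{(l)})$ are locally uniformly bounded and converge on $\Gamma$ to $g(\cdot,\tau)$. By Montel's theorem and uniqueness, they converge locally uniformly on $\Gamma+i\R^q$. So the extension is continuous, and $g\in\cG$.
\end{proof}

\begin{remark}
In the Emax model, consider the ED50 truncated at the highest dose, $\min(\theta_2,x_M)$. It has an unbiased estimator under every design with four or more doses. By Theorem~\ref{th:sat}, it has none under any design with three.
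\end{remark}

\section{Efficiency}\label{sec:eff}

Unbiasedness alone is a weak property, since Lemma~\ref{lem:loc}(c) shows that an expectation can be produced by remote values of the data. We now show that the estimator can be chosen close to the MLE in mean absolute error, so that remote data contribute almost nothing.

\subsection{Agreement with the Corrected MLE to All Orders}
Suppose that $\mu$ is a smooth embedding. By the tubular neighborhood theorem, the MLE $\hat\theta(y)$ exists, is unique and is smooth for $y$ in a neighborhood of $\mu(\Theta)$. Let $I(\theta)=D\mu(\theta)^TD\mu(\theta)$ be the information matrix of the design, and let $\Delta$ be the Laplacian on $\R^M$.

\begin{theorem}\label{th:eff}
Let the model be exposed, let $\mu$ be a smooth embedding, and let $g\in\cG\cap C^\infty(\Theta)$. There are continuous unbiased estimators $T_s$ of $g$, $s>0$, with the following property. For every compact $K\subset\Theta$, every $\psi\in C_c^\infty(\R^M)$ that equals $g\circ\hat\theta$ near $\mu(K)$, and every $m\ge1$,
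\begin{equation}\label{eq:allorders}
\sup_{\theta\in K}E_\theta\Big|T_s(Y)-\sum_{j=0}^{m-1}\frac{(-s^2/2)^j}{j!}\Delta^j\psi(Y)\Big|=O(s^{2m}).
\end{equation}
In particular $T_s-g(\hat\theta)=O_P(s^2)$. With $V(\theta)=\nabla g(\theta)^TI(\theta)^{-1}\nabla g(\theta)$,
\begin{equation}\label{eq:eff}
\frac{T_s-g(\theta)}{s}\ \xrightarrow{\ d\ }\ N(0,V(\theta)),\qquad
\frac{E_\theta|T_s-g(\theta)|}{s}\to\sqrt{\frac{2V(\theta)}{\pi}} .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Only small $s$ matters, so let $s\le1$. The validity of \eqref{eq:allorders} does not depend on the choice of $\psi$, because two choices differ only on a set of exponentially small probability. We first fix compact sets $K\subset\operatorname{int}K'$ and take $\psi$ equal to $g\circ\hat\theta$ near $\mu(K')$.

\emph{Step 1: a nearly unbiased estimator.} We use the Fourier truncation of \citet{ZL}. Write $\psi(y)=\int\hat\psi(\nu)e^{i\nu\cdot y}d\nu$, and set
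\[
\psi_s(\zeta)=\int_{|\nu|\le1/s}\hat\psi(\nu)e^{i\nu\cdot\zeta}\,d\nu,\qquad
F_s(y)=\int_{|\nu|\le1/s}\hat\psi(\nu)e^{i\nu\cdot y+s^2|\nu|^2/2}\,d\nu .
\]
Then $F_s$ is real, continuous and bounded, and $E_cF_s=\psi_s(c)$. Since $\hat\psi$ decreases faster than any power, expanding $e^{s^2|\nu|^2/2}$ shows that $F_s$ differs from the sum in \eqref{eq:allorders} by $O(s^{2m})$, uniformly in $y$. For the same reason, $\psi-\psi_s$ and each of its derivatives are $O(s^m)$ for all $m$, uniformly on $\R^M$.

\emph{Step 2: the remaining bias.} The function $R_s(z,\tau)=g(z,\tau)-\psi_s(X(\tau)z)$ belongs to $\cG$. We claim that $N_{K'}(R_s)=O(s^m)$ for all $m$.

For $(\gamma,\tau)\in K'$ and $w\in\R^q$, let $\Phi(u)=R_s(\gamma+iuw,\tau)$, $0\le u\le s$. At real points near $K'$ we have $R_s=(\psi-\psi_s)\circ\mu$. By holomorphy, $|\Phi^{(j)}(0)|\le Cs^m|w|^j$ for $j<m$.

To bound $\Phi^{(m)}$, apply Cauchy's inequalities to $g$. For $\psi_s$, differentiate under the integral and use $u|\nu|\le1$. For every $\epsilon>0$ this gives
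\[
|\Phi^{(m)}(u)|\le C|w|^m\big(e^{\epsilon|w|^2}+e^{|X(\tau)w|}\big),
\]
with $C$ independent of $s$, $u$, $w$ and $(\gamma,\tau)$. By Taylor's formula,
\[
|R_s(\gamma+isw,\tau)|\le Cs^m(1+|w|)^m\big(e^{\epsilon|w|^2}+e^{|X(\tau)w|}\big).
\]
Take $w=B_\tau Z$ and $\epsilon$ small. Since $\kappa$ grows polynomially, the claim follows.

Proposition~\ref{prop:exact}, with $\epsilon=e^{-1/s}$, now gives a continuous unbiased estimator of $R_s$ whose absolute mean on $K$ is $O(s^m)$ for all $m$. Its sum with $F_s$ is unbiased for $g$ on all of $\Theta$ and satisfies \eqref{eq:allorders} on $K$.

\emph{Step 3: all compact sets at once.} Let $K_j\subset\operatorname{int}K_{j+1}$ exhaust $\Theta$, and let $T_s^{(j)}$ be the estimator just constructed for $K_j$. For $l\le j$, \eqref{eq:allorders} shows that $\sup_{K_l}E_\theta|T_s^{(j)}-T_s^{(l)}|=O(s^m)$ for all $m$. Choose $s_j\downarrow0$ so that this quantity is at most $s^j$ whenever $l\le j$ and $s\le s_j$. Put $T_s=T_s^{(j)}$ for $s_{j+1}<s\le s_j$. Then \eqref{eq:allorders} holds on every $K_l$.

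Finally, $m=1$ gives $E_\theta|T_s-\psi(Y)|=O(s^2)$. Also
\[
\psi(\mu(\theta)+sZ)=g(\theta)+s\,\nabla\psi(\mu(\theta))\cdot Z+O(s^2|Z|^2).
\]
The derivative of $\hat\theta$ at $\mu(\theta)$ is $I(\theta)^{-1}D\mu(\theta)^T$, so $|\nabla\psi(\mu(\theta))|^2=V(\theta)$. This proves \eqref{eq:eff}.
\end{proof}

We call a family of estimators \emph{efficient} if it satisfies \eqref{eq:eff} at every $\theta$.

\begin{corollary}\label{cor:sum}
In model \eqref{eq:sum} with $M\ge p+1$, each of $\alpha$, $\beta_j$, $\log\beta_j$ and $\eta(x,\theta)$, and every $C^\infty$ function of $(\tau_1,\dots,\tau_k)$, has an estimator that is continuous, unbiased and efficient.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Combine Proposition~\ref{prop:exposed} and Theorem~\ref{th:eff}.
\end{proof}

\subsection{The Emax Model}
With a single term, three doses already suffice for the usual parameters.

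\begin{corollary}\label{cor:emax}
In the Emax model \eqref{eq:emax} with any design having $M\ge3$ doses, each of $\theta_0$, $\theta_1$, $\theta_2$, $\log\theta_1$ and $\log\theta_2$ has an estimator that is continuous, unbiased and efficient. For $M=3$ these are, up to null sets, the only unbiased functions of $Y$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:emax}]
For $M\ge4$ use Corollary~\ref{cor:sum}. For $M=3$, define two linear forms of $\mu$ through second divided differences:
\[
L_0=-\eta[x_1,x_2,x_3]=\frac{\theta_1\theta_2}{\prod_i(x_i+\theta_2)},\qquad
L_1=(x\eta)[x_1,x_2,x_3]=\theta_2L_0 .
\]
Solving for the parameters gives
\begin{gather*}
\theta_2=\frac{L_1}{L_0},\qquad
\theta_1=\frac{\prod_i(x_iL_0+L_1)}{L_0L_1},\\
\theta_0=\eta(x_1,\theta)-\frac{x_1(x_2L_0+L_1)(x_3L_0+L_1)}{L_1}.
\end{gather*}
So $\mu$ is a diffeomorphism onto the open wedge $\{L_0>0,\ L_1>0\}$. Regard this wedge as $\Gamma$, with $d=0$ and $X=B=I_3$. On $\Gamma+i\R^3$ the forms $L_0$, $L_1$ and $x_iL_0+L_1$ have positive real part. Hence the five targets belong to $\cG$, and Theorem~\ref{th:eff} applies. Uniqueness holds because $Y$ is complete when its mean ranges over an open set.
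\end{proof}

\begin{remark}\label{rem:closed}
For three doses the estimators are explicit. For a linear form $L$, let $v_L=\operatorname{Var}L(Y)$ and
\[
\Lambda(L)=\int_0^\infty\Big(e^{-u}-e^{-uL(Y)-u^2v_L/2}\Big)\frac{du}{u}.
\]
This is finite for all data. The second exponential has mean $e^{-uL(\mu)}$, so Frullani's integral gives $E_\mu\Lambda(L)=\log L(\mu)$ whenever $L(\mu)>0$. The estimators of $\log\theta_2$ and $\log\theta_1$ are therefore
\[
\Lambda(L_1)-\Lambda(L_0)\qquad\text{and}\qquad
\sum_{i=1}^3\Lambda(x_iL_0+L_1)-\Lambda(L_0)-\Lambda(L_1).
\]
If $x_1=0$, the estimator of $\theta_0$ is $\bar y_1$. By Lemma~\ref{lem:tilt}, the estimator of $\theta_2$ itself is
\[
\int_0^\infty\big\{L_1(Y)+u\operatorname{Cov}(L_0(Y),L_1(Y))\big\}\,e^{-uL_0(Y)-u^2v_{L_0}/2}\,du .
\]
This last formula is the ratio estimator of \citet{AA}.
\end{remark}

\begin{remark}
Exponentiating the estimates of $\log\theta_1$ and $\log\theta_2$ gives an increasing concave Emax curve for every data set, including those of Cases~1 and~2. Unbiasedness then refers to the logarithmic scale. In model \eqref{eq:sum}, the same is achieved by estimating $\alpha$, the $\log\beta_j$, and the image of $\tau$ under a diffeomorphism of $\cT$ onto $\R^k$.
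\end{remark}

\section{Limits of Unbiased Estimation}\label{sec:neg}

The results of this section hold at each fixed sample size. They require no continuity or local boundedness of the estimator.

\subsection{Saturated Designs}

\begin{theorem}\label{th:sat}
Consider model \eqref{eq:sum} with $M\le p$, and let $h:J\to\R$. If $h(\tau_j)$ has an unbiased estimator, then $h$ is real analytic. If moreover $k\ge2$, then $h$ is constant. For $k\ge2$, no $\beta_j$ has an unbiased estimator.
\end{theorem}

Thus the equivalence in Theorem~\ref{th:main} holds for model \eqref{eq:sum} if and only if $M\ge p+1$.

\begin{proof}[Proof of Theorem~\ref{th:sat}]
An estimator may ignore additional doses, so we can assume $M=p$. By (C$'$), $W=\mu(\Theta)$ is open. By Lemma~\ref{lem:an}, the expectation of an unbiased estimator extends to a holomorphic function $G$ on $W+i\R^p$. In particular, $h(\tau_j)=G(\mu(\theta))$ is real analytic.

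Let $k\ge2$. We construct a path of complex parameters that exchanges two terms while the mean stays in $W+i\R^p$.

\emph{Step 1: two close terms.} Choose two adjacent terms, one of which is the $j$th, and a point $t\in J$. Let $\vartheta$ collect the other $p-4$ parameters, and let $\mu_*(\vartheta)$ be their contribution to the mean. Fix an admissible value $\vartheta_0$ for which the preceding rates are smaller than $t$ and the following ones are larger. For $(b,u,e)\in\C^2\times\C^2\times\C^{p-4}$, put
\[
\mu_\epsilon(b,u,e)=b_1\mathbf f(t+\epsilon u_1)+b_2\mathbf f(t+\epsilon u_2)+\mu_*(\vartheta_0+\epsilon^3e).
\]
This map is holomorphic on any given bounded set once $\epsilon$ is small. By (C$'$), the vectors $\epsilon^l\mathbf f^{(l)}(t)/l!$, $l=0,\dots,3$, and the columns of $\epsilon^3D\mu_*(\vartheta_0)$ form a real basis. Let $\Psi_\epsilon$ be the coordinate vector of $\mu_\epsilon-\mu_*(\vartheta_0)$ in this basis. The Taylor remainders are $O(\epsilon^4)$, so their coordinates are $O(\epsilon)$. Hence
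\[
\Psi_\epsilon(b,u,e)\to\Psi_0(b,u,e)=\Big(\big(b_1u_1^l+b_2u_2^l\big)_{l=0}^3,\ e\Big)
\]
locally uniformly, and by holomorphy the derivatives converge too.

\emph{Step 2: the path.} Let $z$ run along a loop in $\C\setminus\{\pm2i\}$, based at $0$, that winds once around $2i$ and not around $-2i$. Continue $w=\sqrt{z^2+4}$ along the loop, so that $w$ goes from $2$ to $-2$. Define
\begin{equation}\label{eq:path}
u_1=\frac{z-w}2,\quad u_2=\frac{z+w}2,\quad
b_1=\frac{w+z}{2w},\quad b_2=\frac{w-z}{2w},\quad e=0 .
\end{equation}
This path starts at $b=(\frac12,\frac12)$, $u=(-1,1)$ and ends at $b=(\frac12,\frac12)$, $u=(1,-1)$. We have $b_1+b_2=1$, $b_1u_1+b_2u_2=0$ and $u_l^2=zu_l+1$. So $\Psi_0=(1,0,1,z,0)$ along the path.

The real part $(1,0,1,\operatorname{Re}z,0)$ is the value of $\Psi_0$ at the real point obtained from \eqref{eq:path} with $\operatorname{Re}z$ in place of $z$ and with $w>0$. At that point $b_1,b_2>0$ and $u_1<u_2$. The Jacobian determinant of $\Psi_0$ is $\pm b_1b_2(u_2-u_1)^4$, which is not zero there.

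Apply the inverse function theorem, uniformly in $\epsilon$, and use compactness. For all small $\epsilon$, a fixed real neighborhood of the set of these real parts consists of values of $\Psi_\epsilon$ at real arguments that correspond to points of $\Theta$. For small $\epsilon$, $\operatorname{Re}\Psi_\epsilon$ stays in this neighborhood along the path. Therefore $\mu_\epsilon$ stays in $W+i\R^p$.

\emph{Step 3: continuation.} Fix such an $\epsilon$, small enough for $h(t+\epsilon u_l)$ also to be holomorphic near the path when $h$ is the target. The target is $h(t+\epsilon u_l)$ or $b_l$, for some $l\in\{1,2\}$. It equals $G\circ\mu_\epsilon$ at real points near the start of the path. By analytic continuation, it equals $G\circ\mu_\epsilon$ near the end.

Exchanging the two terms leaves $\mu_\epsilon$ unchanged and maps the end of the path to the start. So $h(t+\epsilon u_1)=h(t+\epsilon u_2)$, or $b_1=b_2$, holds on an open set. The first identity makes the analytic function $h$ constant. The second is impossible.
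\end{proof}

\subsection{The Sigmoid Emax Model}
In the four-parameter model
\begin{equation}\label{eq:4pl}
\eta(x,\theta)=\theta_0+\theta_1\frac{x^{\theta_3}}{x^{\theta_3}+\theta_2^{\theta_3}},\qquad\theta_1,\theta_2,\theta_3>0,
\end{equation}
additional doses do not help. Some limit curves lie in the interior of the convex hull of the model, where expectations must be analytic. \citet{HP} use a related continuity argument for instrumental variables.

\begin{theorem}\label{th:4pl}
In model \eqref{eq:4pl}, under any design, there is no unbiased estimator of $\theta_1$, of $\log\theta_1$, or of any nonconstant function of $\theta_2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:4pl}]
Identify a mean with the vector $(\eta(x_i,\theta))_i$. The convex hull of the model is a cone. Its closure contains the constants, and also the steps $\mathbf 1\{x>x_i\}$, which arise for $\theta_2\in(x_i,x_{i+1})$ as $\theta_3\to\infty$. So the closure contains all nondecreasing vectors. A convex set has the same interior as its closure, so the hull contains the open set $W$ of strictly increasing vectors. By Lemma~\ref{lem:an}, the expectation $G$ of an unbiased estimator is real analytic on $W$.

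Fix $\theta_3$. For some $w_0>0$, the vector $\big(x_i^{\theta_3}/(1+wx_i^{\theta_3})\big)_i$ lies in $W$ for all $w>-w_0$. So $G$ restricts to an analytic function of $w\in(-w_0,\infty)$. For $w>0$, this vector is the mean at $\theta_0=0$, $\theta_1=1/w$, $\theta_2=w^{-1/\theta_3}$. The targets $\theta_1$ and $\log\theta_1$ are excluded because they are unbounded as $w\downarrow0$.

If the target is a nonconstant $h(\theta_2)$, the expansion at $w=0$ gives $h(u)-h(\infty)\sim cu^{-l\theta_3}$ as $u\to\infty$, for some $c\ne0$ and some integer $l\ge1$. This cannot hold for both $\theta_3=1$ and $\theta_3=\sqrt2$.
\end{proof}

\subsection{What the Limit Curves Force}
The next result shows that the restrictions in Corollary~\ref{cor:emax} come from the model and not from our construction. Part (a) parallels Theorem~2.2 of \citet{AA}, and part (c) is of the type studied by \citet{SLS}.

\begin{proposition}\label{prop:price}
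Consider the Emax model \eqref{eq:emax} under any design. Let $T$ be a function of the $n$ observations that is unbiased for $g\in\{\theta_1,\theta_2,\log\theta_1,\log\theta_2\}$.
\begin{enumerate}
\item[(a)] $E_\theta|T|^{1+\epsilon}=\infty$ for every $\theta$ and every $\epsilon>0$.
\item[(b)] $T$ cannot be unbiased for $g$ under two different values of $\sigma$.
\item[(c)] If $g$ is $\theta_1$ or $\theta_2$, then $T$ is negative with positive probability.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Along $\theta_0=0$, $\theta_1=\theta_2\to\infty$, the curve tends to the line $\eta(x)=x$. So the means stay bounded while $E_\theta T\to\infty$.

A likelihood ratio between Gaussian laws with the same variance has all moments, and they are bounded when the means are bounded. If (a) failed, H\"older's inequality would therefore bound $E_\theta|T|$ along this sequence, a contradiction.

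If $\sigma<\sigma'$, the densities with variance $\sigma^2$ along the sequence are bounded by a constant multiple of any one density of the model with variance $\sigma'^2$. Integrability under $\sigma'$ would again bound $E_\theta|T|$ under $\sigma$. This proves (b).

For (c), suppose that $T\ge0$ almost everywhere, and let $g\to0$ with the other two parameters fixed. The curve tends to a constant or to a step. By Fatou's lemma, $T$ has mean zero under the limiting Gaussian law. Then $T=0$ almost everywhere, which is impossible.
\end{proof}

\section{Practical Guidelines and Conclusions}\label{sec:concl}

Exact unbiasedness matters most when many small experiments are averaged. Suppose that each experiment has its own parameter, drawn independently from a distribution with compact support in $\Theta$. By the strong law of large numbers, the average of the estimators of Theorem~\ref{th:main} converges to the population mean of $g$, even with only $p+1$ observations per experiment.

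For an experimenter who knows $\sigma$, the results can be summarized as follows.
\begin{itemize}
\item For the Emax model with three doses, including the D-optimal design of \citet{DKBB}, Remark~\ref{rem:closed} gives efficient estimates that are exactly unbiased on the logarithmic scale. They define a proper Emax curve in Cases~1 and~2, without further observations.
\item For two or more binding sites or exponential terms, the individual rates and amplitudes have unbiased estimators if and only if the design has at least $p+1$ points. Any $p+1$ distinct points will do. The saturated designs to which local optimality often leads \citep{Yang} are one point short.
\item For the sigmoid Emax model, no design permits unbiased estimation of the ED50 on any scale.
\item The unbiased Emax estimators have infinite variance, so they should be judged by absolute error. If squared error is the criterion, or if $\sigma$ is unknown, some bias must be accepted at a fixed sample size.
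\end{itemize}

In general, our estimator is a convergent series whose tuning constants $\lambda_j$ are shown to exist but are not computed. Making them explicit, and comparing the estimators numerically with Firth's in small samples, remain open.

\appendix
\section{Auxiliary results}

The following facts are essentially classical. The second is the complex inversion formula for the Weierstrass transform \citep{HW}, supplemented with the absolute moment bound that we need.

\begin{lemma}\label{lem:an}
Suppose that $E_c|T|<\infty$ for all $c$ in a set $A\subset\R^M$. Then $G(\zeta)=\int T(y)\phi_s(y-\zeta)\,dy$ converges absolutely on $\operatorname{conv}(A)+i\R^M$, and
\[
|G(c+iv)|\le e^{|v|^2/(2s^2)}E_c|T| .
\]
If $X$ is a real matrix and $O\subset\R^q$ is open with $XO\subset\operatorname{conv}(A)$, then $z\mapsto G(Xz)$ is holomorphic on $O+i\R^q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:an}]
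We have $|\phi_s(y-c-iv)|=e^{|v|^2/(2s^2)}\phi_s(y-c)$. The function $c\mapsto e^{c\cdot y/s^2}$ is convex. So for $c$ in a polytope, $\phi_s(y-c)$ is at most a constant times the sum of the densities centered at the vertices. This gives absolute convergence. Applied to the image under $X$ of a small cube in $O$, it also gives local domination, and hence holomorphy.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $D\subset\R^M$ be open and convex. Let $G$ be holomorphic on $D+i\R^M$ and real on $D$. Suppose that, for every $\epsilon>0$, $|G(c+iv)|e^{-\epsilon|v|^2}$ is bounded for $v\in\R^M$ and $c$ in compact subsets of $D$. Then
\begin{equation}\label{eq:inv}
T(y)=(2\pi s^2)^{-M/2}\int_{\R^M}G(c+iv)\exp\Big\{\frac{(c+iv-y)\cdot(c+iv-y)}{2s^2}\Big\}\,dv
\end{equation}
is real, continuous and independent of $c\in D$, and $E_\mu T=G(\mu)$ for all $\mu\in D$. For every $c\in D$,
\begin{equation}\label{eq:point}
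|T(y)|\le e^{|y-c|^2/(2s^2)}\,E|G(c+isZ)| .
\end{equation}
If the cube $Q=\mu+[-\delta,\delta]^M$ lies in $D$, then
\begin{equation}\label{eq:L1}
E_\mu|T|\le(1+s/\delta)^M\sup_{c\in Q}E|G(c+isZ)| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The integrand is holomorphic in $c+iv$ and has Gaussian decay in $v$. So $T$ is continuous, and by Cauchy's theorem it does not depend on $c$. It is real because $G(\bar\zeta)=\overline{G(\zeta)}$. Taking absolute values gives \eqref{eq:point}.

For each $y$, use \eqref{eq:point} with $c$ the point of $Q$ nearest to $y$. The resulting bound factorizes over the coordinates. Each coordinate contributes to $E_\mu|T|$ the factor
\[
\frac1{\sqrt{2\pi}\,s}\int_\R\exp\Big\{\frac{(|u|-\delta)_+^2-u^2}{2s^2}\Big\}\,du
\le1+\frac{2s}{\sqrt{2\pi}\,\delta}\,e^{-\delta^2/(2s^2)}\le1+\frac s\delta .
\]
This proves \eqref{eq:L1}. Finally, take $c=\mu$ and substitute $v=s^2\nu$ in \eqref{eq:inv}:
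\[
T(y)\phi_s(y-\mu)=(2\pi)^{-M}\int G(\mu+is^2\nu)\,e^{-s^2|\nu|^2/2}\,e^{-i\nu\cdot(y-\mu)}\,d\nu .
\]
The left side is integrable by \eqref{eq:L1}. Fourier inversion at $\nu=0$ gives $E_\mu T=G(\mu)$.
\end{proof}

\begin{lemma}\label{lem:tilt}
For $w\in\R^M$, let $T^{[w]}(y)=T(y+s^2w)\exp\{-w\cdot y-s^2|w|^2/2\}$. If $E_c|T|<\infty$, then
\[
E_cT^{[w]}=e^{-w\cdot c}E_cT\qquad\text{and}\qquad E_c|T^{[w]}|=e^{-w\cdot c}E_c|T| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Expanding the square gives
\begin{equation}\label{eq:tilt}
T^{[w]}(y)\,\phi_s(y-c)=e^{-w\cdot c}\,T(y+s^2w)\,\phi_s(y+s^2w-c).
\end{equation}
Integrate this identity and its absolute value over $y$.
\end{proof}

\end{document}
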